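# Sharp Dimension Thresholds for the Geometric Separation of Fractal Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho and Kutyniok, in the plane, and Guo and Labate, in space, proved that $\ell^1$ minimization over wavelets and a directional frame separates finitely many point singularities from curves or surfaces. We determine how large the singular sets may be, in every dimension $d\ge2$. Call a compact set a *dust* if it is porous on lines. We show that the wavelet–shearlet program separates, up to a smooth function, any distribution supported on a dust of Assouad dimension less than $(d+1)/2$ from jumps along finitely many smooth closed hypersurfaces. With ridgelets in place of shearlets, both components may be fractal: a suitably weighted program separates a distribution on a dust of dimension $s$ from a superposition of jumps along a dust of hyperplanes of dimension $s'$ whenever $s+s'<d+1$. Both results follow from one theorem, which also allows sets containing flat pieces of limited dimension. None of its thresholds can be raised; the endpoint cases are left open. The proof goes one full dimension beyond the cluster coherence bound.

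*Key words and phrases*: additive energy, Assouad dimension, geometric separation, $\ell^1$ minimization, ridgelets, shearlets, wavelets.
*AMS Mathematics Subject Classification*: 42C15, 42C40, 28A80.

## 1 Introduction

Morphological Component Analysis [17] splits an image into layers by seeking a sparse expansion in a union of frames, each suited to one kind of geometry. Donoho and Kutyniok [7] explained its success for point and curve singularities in the plane. Guo and Labate treated points and polyhedra in $\mathbb R^3$ [11], and later curved surfaces [12]. There are related results for thresholding [14] and for other scalings [5], and an earlier coherence bound for wavelets and ridgelets [6].

In the models of [5, 7, 11, 12, 14], the pointlike component has finitely many singular points. The motivating example of [7], the distribution of matter in the universe, is clustered over many scales. This raises the question of which sets $\ell^1$ minimization actually treats as pointlike, and how rich the two components can be before separation fails.

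The standard tool, *cluster coherence*, counts the significant wavelets that lie on one directional atom. If a set of dimension $s$ has a large part in one hyperplane, the method requires $s\le(d-1)/2$. It already fails for the middle-third Cantor dust in $\mathbb R^3$.

In this paper we show that the relevant quantity is

$$D(E)=\max\{\operatorname{fl}E,\ \dim_AE-1\}.$$

Here $\dim_A$ is the Assouad dimension, and $\operatorname{fl}E$ is the largest dimension of a flat disc that appears under magnification of $E$. We consider a family of weighted programs indexed by $0<\tau<d-1$, where $\tau=(d-1)/2$ gives the unweighted program of [7, 11]. The pointlike component may be any distribution singular on a compact set $E$ with $D(E)<\tau$. For shearlets, the second component may have a set of directions of dimension less than $d-1-\tau$ near each point. For ridgelets, it may be a superposition of jumps along a compact set $Y$ of hyperplanes with $D(Y)<d-1-\tau$. In both cases the components are recovered modulo $C^\infty$, with no assumption on their relative strength. Examples show that each threshold is sharp.

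For $d=3$, the unweighted program therefore separates smooth surfaces from every dust of dimension less than $2$, the dimension of the surfaces themselves. It mistakes some dusts of slightly larger dimension for surfaces.

The main idea is to cut each significant wavelet into two parts. One part carries the directions in which $E$ has too many points on a hyperplane, and we compare it with the other *wavelets*. Only the remaining part is compared with the directional frame. This works if the bad directions are fewer, by a power of the scale, than the bound given by Falconer's argument [9]. We obtain that gain from a weighted $L^4$ inequality for the Radon transform.

Our one substantial external input is Shmerkin's inverse theorem for additive energy [16]. The use of additive energy in uncertainty principles is due to Dyatlov and Zahl [8]; see also [3]. Porosity, and porosity on lines, are the hypotheses of the $L^2$ fractal uncertainty principles of Bourgain and Dyatlov [1] and Cohen [4]. We also use a form of the high–low argument of [13].

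Section 2 sets up the problem and states the theorems. Section 3 proves separation, and Section 4 proves sharpness.

### 1.1 Notation

We write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$ and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$, with $\xi$ a row vector. Constants $C,c>0$ do not depend on the scale $j$, and $\simeq$ denotes equality up to such constants. A quantity is *negligible* if it is $O(2^{-Nj})$ for every $N$. A *dyadic* number is a power of $2$. For a unit vector $\theta$ and $r\ge1$, we set

$$\Omega_{r,\theta}(x)=(1+|\theta\cdot x|+|x|/r)^{-2d-1}.$$

## 2 The geometric separation problem

We observe $f=\mathcal P+\mathcal T$ and wish to recover both terms.

Let $E\subset\mathbb R^d$ be compact and nonempty. Its *Assouad dimension* $\dim_AE$ is the infimum of the $s$ such that, for all $0<r<R$, the part of $E$ in any ball of radius $R$ can be covered by $C(R/r)^s$ balls of radius $r$. Its *flat dimension* $\operatorname{fl}E$ is the largest integer $k$ such that, for every $\epsilon>0$, some $k$-dimensional disc of some radius $\varrho>0$ lies in the $\epsilon\varrho$-neighborhood of $E$. We call $E$ a *dust* if $\operatorname{fl}E=0$, which is the same as being porous on lines.

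A tempered distribution $\mathcal P$ is *singular on $E$* if it is smooth off $E$ and, for some $m$ and all $\alpha$,

$$|\partial^\alpha\mathcal P(x)|\le C_\alpha(\varrho^m+\varrho^{-m})\,\varrho^{-|\alpha|},\qquad \varrho=\operatorname{dist}(x,E)>0. \tag{2.1}$$

This class contains every distribution supported on $E$ and its Riesz potentials. In particular, it contains the model $\sum_i|x-x_i|^{-1}$ of [11].

We use two models for $\mathcal T$. One is defined through shearlets in Section 2.2. The other is a superposition of jumps along hyperplanes,

$$\mathcal T(x)=g(x)\int_Y\mathbf 1_{\{x_1+u\cdot x'>b\}}\,d\mu(b,u), \tag{2.2}$$

where $g\in C_0^\infty(\mathbb R^d)$, the set $Y\subset\mathbb R\times\mathbb R^{d-1}$ is compact, and $\mu$ is a finite complex measure.

### 2.1 A Parseval frame of wavelets

As in [11], let $W,\widetilde W\ge0$ be smooth and supported in $[-\frac12,\frac12]^d$, with $W=0$ on $[-\frac1{16},\frac1{16}]^d$ and $\widetilde W^2(\xi)+\sum_{j\ge0}W^2(4^{-j}\xi)=1$. Throughout, $\delta=4^{-j}$. For $\lambda=(j,k)$ with $k\in\mathbb Z^d$, define

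$$\hat\phi_\lambda(\xi)=\delta^{d/2}\,W(\delta\xi)\,e^{-2\pi i\xi x_\lambda},\qquad x_\lambda=\delta k.$$

Together with the coarse-scale functions built from $\widetilde W$, these form a Parseval frame $\Phi$.

### 2.2 Parseval frames of shearlets and ridgelets

The directional atoms are plates of thickness $\delta$ and width $n\delta$, where

$$n=2^j\ \text{ for shearlets},\qquad n=4^j\ \text{ for ridgelets (cf. [2, 10])}.$$

Let $v\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}v^2(\cdot-l)=1$. Let $V_1,\dots,V_d\ge0$ be smooth and homogeneous of degree $0$ on $\mathbb R^d\setminus\{0\}$, with $\sum V_p^2=1$ and $V_p$ supported where $\max_i|\xi_i|\le2|\xi_p|$. These cutoffs take the place of the boundary shearlets of [11]. For $p=1$, $\ell\in\mathbb Z^{d-1}$ and $\eta=(j,\ell,k,p)$, set

$$\Gamma_\eta(\xi)=W(\delta\xi)V_1(\xi)\prod_{i=2}^dv\Big(n\frac{\xi_i}{\xi_1}-\ell_i\Big),\qquad A_\eta x=\Big(\frac{x_1+\ell\cdot x'/n}{\delta},\ \frac{x'}{n\delta}\Big),$$

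$$\hat\psi_\eta(\xi)=\delta^{d/2}n^{(d-1)/2}\,\Gamma_\eta(\xi)\,e^{-2\pi i\xi x_\eta},\qquad x_\eta=A_\eta^{-1}k.$$

The *direction* $\theta_\eta$ is the unit vector along $(1,\ell/n)$. For the other $p$ we permute the coordinates, and we discard zero functions.

The functions $\zeta\mapsto\Gamma_\eta(\zeta A_\eta)$ are supported in $[-\frac12,\frac12]^d$ and are bounded in $C^\infty$. Hence the $\psi_\eta$ and the coarse-scale functions form a Parseval frame $\Psi$. Moreover, for $\lambda,\eta$ at scales within $1$ of $j$,

$$\begin{aligned}|\psi_\eta(x)|&\le C_N\,\delta^{-d/2}n^{(1-d)/2}(1+|A_\eta(x-x_\eta)|)^{-N},\\ |\langle\phi_\lambda,\psi_\eta\rangle|&\le C_N\,n^{(1-d)/2}(1+|A_\eta(x_\lambda-x_\eta)|)^{-N},\end{aligned} \tag{2.3}$$

where $\delta|A_\eta x|\simeq|\theta_\eta\cdot x|+|x|/n$.

Let $\hat F_j=W(\delta\,\cdot)$, and write $f_j=f*F_j$, $\mathcal P_j=\mathcal P*F_j$ and $\mathcal T_j=\mathcal T*F_j$.

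We say that $\mathcal T$ has *angular dimension at most $t$* if each $\mathcal T_j$ is a Schwartz function and, for every $\epsilon>0$, there are sets $S_{2,j}$ of shearlet indices such that:

- $\sum_{\eta\notin S_{2,j}}|\langle\mathcal T_j,\psi_\eta\rangle|$ is negligible;
- the $\eta\in S_{2,j}$ with $x_\eta$ in any given ball of radius $2^{-j}$ have at most $C2^{(t+\epsilon)j}$ different directions.

By Lemma 3.9, jumps and smooth densities along smooth closed hypersurfaces have angular dimension $0$.

### 2.3 Main theorems

For $j\ge2$, let $\mathcal H_j$ be the space of $h\in L^2$ with $\operatorname{supp}\hat h\subset\operatorname{supp}\hat F_j$. Put $\|h\|_{1,\Phi}=\sum_\lambda|\langle h,\phi_\lambda\rangle|$ and $\|h\|_{1,\Psi}=\sum_\eta|\langle h,\psi_\eta\rangle|$. Only the scales $j-1,j,j+1$ contribute, and from now on all indices belong to these scales. Given $0<\tau<d-1$, let $\omega=n^{\tau-(d-1)/2}$ and consider

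$$(U_j,T_j)\in\arg\min\big\{\|U\|_{1,\Phi}+\omega\|T\|_{1,\Psi}:\ U,T\in\mathcal H_j,\ U+T=f_j\big\}. \tag{2.4}$$

Both norms dominate the $L^2$ norm and are weakly lower semicontinuous, so minimizers exist. Our statements hold for every minimizer.

**Theorem 2.1.** *Let $0<\tau<d-1$, and let $\mathcal P$ be singular on a compact set $E$ with $D(E)<\tau$. Assume one of the following.*

*(a) $\Psi$ is the shearlet frame, and $\mathcal T$ has angular dimension at most $t$ for some $t<d-1-\tau$.*

*(b) $\Psi$ is the ridgelet frame, and $\mathcal T$ is a finite sum of functions (2.2), possibly with permuted coordinates, each with $D(Y)<d-1-\tau$.*

*Then, for every $N$,*

$$\|U_j-\mathcal P_j\|_{1,\Phi}+\|T_j-\mathcal T_j\|_{1,\Psi}\le C_N2^{-Nj}. \tag{2.5}$$

*In particular, $\sum_{j\ge2}F_j*U_j-\mathcal P$ and $\sum_{j\ge2}F_j*T_j-\mathcal T$ are $C^\infty$ functions.*

Beyond these thresholds, the program can put almost all of a component in the wrong layer. We say that $\mathcal P$ is *lost* if, for the input $f=\mathcal P$, we have $\|U_j\|_{1,\Phi}/\|\mathcal P_j\|_{1,\Phi}\to0$. Likewise, $\mathcal T$ is lost if, for $f=\mathcal T$, we have $\|T_j\|_{1,\Psi}/\|\mathcal T_j\|_{1,\Psi}\to0$.

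**Theorem 2.2.** *Let $0<\tau<d-1$.*

*(a) For either frame and every $s>\tau+1$, some measure on a dust of Assouad dimension less than $s$ is lost. So is some measure on a disc of any integer dimension $k\in(\tau,d-1]$.*

*(b) For shearlets and every $t\in(d-1-\tau,d-1)$, some $\mathcal T$ of angular dimension at most $t$ is lost.*

*(c) For ridgelets and every $s'>d-\tau$, some function (2.2) is lost for which $Y$ is a dust of Assouad dimension less than $s'$. The same holds with $Y$ a disc of any integer dimension $k\in(d-1-\tau,d-1]$.*

A dust has Assouad dimension less than $d$, by (3.2) below. So for dusts $E$ and $Y$ of dimensions $s$ and $s'$, Theorem 2.1(b) applies with some $\tau$ exactly when $s+s'<d+1$. If $s+s'>d+1$, Theorem 2.2 shows that no $\tau$ works for all dusts of at most these dimensions.

For the unweighted shearlet program we obtain the following.

**Corollary 2.3.** *Let $\Psi$ be the shearlet frame and $\omega=1$. Let $\mathcal P$ be singular on $E$, where $\operatorname{fl}E<(d-1)/2$ and $\dim_AE<(d+1)/2$.*

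*(a) If $\mathcal T$ is a finite linear combination of characteristic functions of bounded smooth domains and of smooth densities on closed smooth hypersurfaces, then (2.5) holds.*

*(b) If $\mathcal T\ne0$ is a finite sum of characteristic functions of polyhedra, then the left side of (2.5) is at most $Cj^d2^{-j}\|\mathcal T_j\|_{1,\Psi}$ for large $j$.*

**Remark 2.1.** *Cluster coherence does not reach this range. Suppose that $E$ contains a self-similar Cantor set of dimension $s$ which lies in $\{x_1=0\}$ and contains $0$. At least $cn^s$ wavelets next to this set have centers in that hyperplane within $cn\delta$ of $0$. Since the windows are nonnegative, each has an inner product of modulus at least $cn^{(1-d)/2}$ with the atom $\ell=0$, $k=0$. The coherence of the cluster of wavelets near $E$ is thus at least $cn^{s-(d-1)/2}$.*

*For the middle-third dust in $\mathbb R^3$ we may take $s=\log4/\log3>1$, so this coherence diverges. The dust has dimension $\log8/\log3<2$, and Corollary 2.3 applies to it.*

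## 3 Proof of the separation theorem

Write $\|h\|_*=\|h\|_{1,\Phi}+\omega\|h\|_{1,\Psi}$. Given sets of indices $S_{1,j}$ and $S_{2,j}$, define the approximation errors

$$\Delta_{1,j}=\sum_{\lambda\notin S_{1,j}}|\langle\mathcal P_j,\phi_\lambda\rangle|,\qquad\Delta_{2,j}=\sum_{\eta\notin S_{2,j}}|\langle\mathcal T_j,\psi_\eta\rangle|.$$

We start from a weighted form of [7, Prop. 2.1].

**Proposition 3.1.** *Suppose that, for all $h\in\mathcal H_j$,*

$$\sum_{\lambda\in S_{1,j}}|\langle h,\phi_\lambda\rangle|+\omega\sum_{\eta\in S_{2,j}}|\langle h,\psi_\eta\rangle|\le\tfrac14\|h\|_*. \tag{3.1}$$

*Then $\|U_j-\mathcal P_j\|_*\le4(\Delta_{1,j}+\omega\Delta_{2,j})$.*

*Proof.* Take $h=U_j-\mathcal P_j=\mathcal T_j-T_j$, and let $a$ be the left side of (3.1). By the triangle inequality, the objective at $(U_j,T_j)$ exceeds the objective at $(\mathcal P_j,\mathcal T_j)$ by at least $(\|h\|_*-a)-a-2(\Delta_{1,j}+\omega\Delta_{2,j})$. By minimality, this number is not positive. $\square$

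It therefore suffices to find clusters that satisfy (3.1) and have negligible approximation errors. Sections 3.1 and 3.2 develop the geometric tool. We apply it to wavelets in Section 3.3 and to ridgelets in Section 3.4. Section 3.5 treats shearlets and completes the proof.

Fix $E$ and $\tau$ with $D(E)<\tau<d-1$, and choose $\kappa,\sigma_*,s$ such that

$$\operatorname{fl}E<\kappa<\sigma_*<\tau,\qquad\dim_AE<s<\sigma_*+1.$$

An *$E$-set* is a subset of the $2d$-neighborhood of some $\varrho E+y$, with $\varrho>0$ and $y\in\mathbb R^d$. Translates and contractions of $E$-sets are $E$-sets. If $X$ is an $E$-set and $r\ge2$, then so is $\{z\in\mathbb Z^d:\ X\cap(rz+[0,r)^d)\neq\emptyset\}$. An $E$-set has at most $Cw^s$ integer points in any cube of side $w\ge1$.

### 3.1 A weighted estimate for the Radon transform

For finite $Z\subset\mathbb Z^d$, let $\mathcal E(Z)$ be the number of solutions of $z_1+z_2=z_3+z_4$ in $Z$. We use the following result in rescaled form.

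**Theorem 3.2. ([16, Cor. 4.1])** *Given $\epsilon>0$ and a sufficiently large dyadic $P$, there is $c>0$ such that the following holds for $B=P^m$ and all large $m$. Suppose that $Z\subset\{0,\dots,B-1\}^d$ and $\mathcal E(Z)>B^{-c}|Z|^3$. Then there are $Z'\subset Z$ with $|Z'|\ge B^{-\epsilon}|Z|$, and integers $0\le k_i\le d$ and $R_i\ge P^{k_i-\epsilon}$ for $0\le i<m$, with this property: in each dyadic cube of side $P^{i+1}$ that it meets, $Z'$ meets exactly $R_i$ dyadic cubes of side $P^i$ and lies within $C_dP^i$ of an affine $k_i$-plane.*

This gives an improved Hausdorff–Young inequality. The energy bound in the next proof is essentially [16, Prop. 4.3].

**Lemma 3.3.** *There is $\beta\in(0,1)$ such that, with $q=4/(3-\beta)$, the following holds. For every $\epsilon'>0$ there is an integer $B\ge2$ such that*

$$\Big\|\sum_za_ze^{-2\pi i\zeta z}\Big\|_{L^4([0,1]^d)}\le\epsilon'B^{\kappa\beta/4}\|a\|_{\ell^q}$$

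*whenever $a$ is supported on an $E$-set in $\{0,\dots,B-1\}^d$.*

*Proof.* Let $k_*=\operatorname{fl}E+1$. Every $k_*$-dimensional disc of radius $\varrho$ contains a point at distance at least $c\varrho$ from $E$, and the same holds for the homothetic copies of $E$. So there is an integer $b$ with this property: when a $k_*$-dimensional cube of side much larger than $r\ge1$ is cut into $b^{k_*}$ equal cubes, one of them misses the $C_dr$-neighborhood of any given $E$-set.

Iterate this, and slice planes of higher dimension into parallel $k_*$-planes. We obtain $\gamma>0$ such that, for $k\ge k_*$ and $R\ge r\ge1$, the part of an $E$-set lying in a cube of side $R$ and within $C_dr$ of a $k$-plane meets at most

$$C(R/r)^{k-\gamma} \tag{3.2}$$

grid cubes of side $r$.

Fix $\kappa'\in(\operatorname{fl}E,\kappa)$. Apply Theorem 3.2 with $2\epsilon<\min\{\gamma,\kappa'-\operatorname{fl}E\}$ and $P$ large; we may assume that $c<1$. Suppose that an $E$-set $Z$ has $\mathcal E(Z)>B^{-c}|Z|^3$. Then (3.2) forces $k_i\le\operatorname{fl}E$ for all $i$. Hence $R_i\le CP^{\operatorname{fl}E}\le P^{\operatorname{fl}E+\epsilon}$, and $|Z|\le B^{\kappa'}$.

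Set $\beta=c/d$. Since always $\mathcal E(Z)\le|Z|^3$ and $|Z|\le B^d$, every $E$-set in $\{0,\dots,B-1\}^d$ satisfies

$$\mathcal E(Z)\le B^{\kappa'\beta}|Z|^{3-\beta}.$$

Normalize $\|a\|_q=1$. The entries smaller than $B^{-d}$ contribute at most $1$ to the $L^4$ norm. The others fall into $O(\log B)$ dyadic level sets, and by the energy bound each level set contributes at most $2B^{\kappa'\beta/4}$. The lemma follows on taking $m$ large. $\square$

Call a measure $\nu\ge0$ *admissible* if it is carried by an $E$-set and gives mass at most $1$ to every unit cube. We write $\|\nu\|$ for its total mass, and

$$m_\nu(\theta,t)=\int(1+|\theta\cdot x-t|)^{-2}\,d\nu(x).$$

**Proposition 3.4.** *Let $\varphi$ be a Schwartz function on $\mathbb R$ such that $\hat\varphi$ has compact support in $[-\frac12,\frac12]\setminus\{0\}$. For every nonzero admissible $\nu$ on a cube of side $r\ge1$,*

$$\int_{S^{d-1}}\int_{\mathbb R}\frac{\big|\int\varphi(\theta\cdot x-t)\,d\nu(x)\big|^4}{m_\nu(\theta,t)^{2-\beta}}\,dt\,d\theta\le C_\varphi\,r^{\kappa\beta}\|\nu\|.$$

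*Proof.* We use induction on scales. Let $B$ be given by Lemma 3.3, for an $\epsilon'$ to be chosen. Fix a Schwartz function $g\ne0$ with $\hat g\ge0$ supported in $[-\frac14,\frac14]$, and let $G(v)=e^{-2\pi iv}g(v/B)$. For measurable $f$ with $|f|\le1$, put

$$a_{f\nu}(\xi,t)=\int f(x)\,G(\xi x-t)\,d\nu,\qquad M_\nu(\xi,t)=\int\Big(1+\frac{|\xi x-t|}{B}\Big)^{-2}d\nu.$$

Let $D_r=[-1-\frac2r,1+\frac2r]^d$. Let $K(r)$ be the least constant such that

$$\big\|a_{f\nu}\,M_\nu^{-(2-\beta)/4}\big\|_{L^4(D_r\times\mathbb R)}\le K(r)\|\nu\|^{1/4} \tag{3.3}$$

for all such $f$ and all admissible $\nu$ on $[0,r)^d$. Translating $\nu$ only shifts $t$, so the position of the cube does not matter. For $r=B$ we have $|a_{f\nu}|\le CM_\nu\le CB^d$ and $\int M_\nu\,dt=2B\|\nu\|$. Thus $K(B)<\infty$.

*The inductive step.* Let $r\ge B$, let $\nu$ be admissible on $[0,Br)^d$, and let $\nu_z$ be its restriction to $rz+[0,r)^d$. The $z$ with $\nu_z\ne0$ form an $E$-set.

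For $\zeta\in[0,1]^d$ we have $D_{Br}\subset D_r+\zeta/r$. So the norm over $D_{Br}\times\mathbb R$ is at most the $L^4$ norm of the same function evaluated at $(\xi+\zeta/r,t)$, taken over $(\zeta,\xi,t)\in[0,1]^d\times D_r\times\mathbb R$. Since $|\zeta x/r|\le dB$, we also have $M_\nu(\xi+\zeta/r,t)\simeq M_\nu(\xi,t)$. The constants here and in the rest of this step do not depend on $B$ or $r$.

The sampling theorem gives a Schwartz function $g_0$ with $g(v+v')=\sum_{l\in\mathbb Z}g_0(v'-l)g(v+l)$. Hence, for $x\in rz+[0,r)^d$,

$$G\Big(v+\frac{\zeta x}r\Big)=e^{-2\pi i\zeta z}\sum_l\Big[e^{-2\pi i\zeta(x/r-z)}\,g_0\Big(\frac{\zeta x}{Br}-l\Big)\Big]G(v+lB).$$

All $\zeta$-derivatives of the bracket are $O((1+|l|)^{-N})$ on $[-1,2]^d$. Multiply it by a cutoff and expand in a Fourier series. On $[0,1]^d$ it then equals $\sum_{p\in\mathbb Z^d}c_{l,p}f_{l,p}(x)e^{2\pi i\zeta p/3}$, with $|f_{l,p}|\le1$ and $c_{l,p}=C(1+|l|+|p|)^{-d-3}$. Therefore

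$$|a_{f\nu}(\xi+\zeta/r,t)|\le\sum_{l,p}c_{l,p}\Big|\sum_ze^{-2\pi i\zeta z}\,a_{ff_{l,p}\nu_z}(\xi,t-lB)\Big|.$$

Also $M_\nu(\xi,t-lB)\le(1+|l|)^2M_\nu(\xi,t)$.

We now apply Minkowski's inequality in $(l,p)$, shift $t$, and use Lemma 3.3 in $\zeta$. Since $4/q-1=2-\beta$ and $M_\nu=\sum_zM_{\nu_z}$, Hölder's inequality gives, for any numbers $a_z$,

$$\frac{\|a\|_q^4}{M_\nu^{2-\beta}}\le\sum_z\frac{|a_z|^4}{M_{\nu_z}^{2-\beta}}.$$

Integrating in $(\xi,t)$ and applying (3.3) to each $\nu_z$, we obtain

$$K(Br)\le C\epsilon'B^{\kappa\beta/4}K(r)\sum_{l,p}c_{l,p}(1+|l|).$$

For small $\epsilon'$, this is at most $B^{\kappa\beta/4}K(r)$. Hence $K(r)^4\le Cr^{\kappa\beta}$ when $r$ is a power of $B$. It suffices to prove the proposition for such $r$.

*Passage to $\varphi$.* The function $\hat G\ge0$ is supported in $[-\frac54,-\frac34]$. For small $\rho_0$, the Fourier transform of $v\mapsto\int_{\rho_0\le|\rho|\le1}G(\rho v)\,d\rho$ therefore equals the constant $c_0=\int\hat G(y)\,dy/|y|>0$ on the support of $\hat\varphi$. Thus

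$$\int\varphi(\theta\cdot x-t)\,d\nu=\frac1{c_0}\int_{\mathbb R}\int_{\rho_0\le|\rho|\le1}\varphi(y)\,a_\nu(\rho\theta,\rho(t+y))\,d\rho\,dy.$$

Moreover, $M_\nu(\rho\theta,\rho(t+y))\le C(1+|y|)^2m_\nu(\theta,t)$. The proposition now follows from (3.3) by Minkowski's inequality in $y$, Hölder's inequality in $\rho$, and polar coordinates. $\square$

### 3.2 Exceptional directions

For each dyadic $B$, fix a maximal $1/B$-separated subset of $S^{d-1}$. The caps of radius $1/B$ centered at its points are called *standard*. We say that a family of caps *leaves $\theta$ free at scale $1/L$* if it does not cover the cap of radius $1/L$ about $\theta$.

**Lemma 3.5.** *There is $c_1\in(0,1)$ such that the following holds for each $\sigma\in[\sigma_*,d-1]$ and all large dyadic $L$. Let $Z\subset\{0,\dots,L-1\}^d$ be an $E$-set. Then each $z\in Z$ can be assigned a family $\mathcal C(z)$ of standard caps such that:*

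*(i) the radii $1/B$ satisfy $L^{c_1}\le B\le L$, and at most $B^{d-1-\sigma-c_1}$ caps of $\mathcal C(z)$ have radius $1/B$;*

*(ii) every slab $\{|\theta\cdot x-t|\le2d\}$ contains at most $CL^\sigma\log L$ points $z\in Z$ for which $\mathcal C(z)$ leaves $\theta$ free at scale $1/L$.*

*Proof.* Fix a dyadic $w_0\ge5d$, and put $N_w(z,\theta)=\#\{y\in Z:|\theta\cdot(y-z)|\le w\}$. Call $\theta$ *rich for $z$* if $N_{w_0}(z,\theta)>L^\sigma$. We claim that, for at least half of the points $z$, the rich directions are covered by a family satisfying (i).

Fix $0<\epsilon<\min\{1,\sigma_*+1-s\}$. For a rich pair $(z,\theta)$, choose a dyadic $w\ge w_0$ that maximizes $w^{\epsilon-1}N_w(z,\theta)$. Then

$$cw^{1-\epsilon}L^\sigma\le N_w(z,\theta)\le CL^s.$$

Since $s-\sigma_*<1-\epsilon$, the number $B=L/w$ is at least $L^{c_1}$ if $c_1$ is small enough. We also require $2c_1\le\beta(\sigma_*-\kappa)$.

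Fix $w$, and let $\Theta_w(z)$ be the set of directions that are rich for $z$ and select this $w$. For a small constant $c$, the measure $\nu$ with mass $cw^{-s}$ at each point of $Z/w$ is admissible on $[0,B)^d$. For $\theta\in\Theta_w(z)$, put $\mathcal N=cw^{-s}N_w(z,\theta)$. Then

$$\mathcal N\ge c'B^\sigma w^{\sigma+1-s-\epsilon}\ge c'B^\sigma.$$

Suppose that $|\theta'-\theta|\le1/B$ and $|t-\theta'\cdot z/w|\le1$. On the support of $\nu$, the functions $\theta'\cdot x-t$ and $\theta\cdot(x-z/w)$ differ by at most $1+\sqrt d$. By the choice of $w$,

$$\nu\{|\theta'\cdot x-t|\le2+\sqrt d\}\ge\mathcal N,\qquad\nu\{|\theta'\cdot x-t|\le H\}\le CH^{1-\epsilon}\mathcal N\quad(H\ge1). \tag{3.4}$$

In particular, $m_\nu(\theta',t)\simeq\mathcal N$.

Take a Schwartz function $\varphi_0\ge0$ with spectrum in $[-\frac12,\frac12]$ and $\varphi_0\ge1$ on $[-2-\sqrt d,2+\sqrt d]$. Take a Schwartz function $\chi$ with $\hat\chi=1$ near $0$, and let $\chi_H=H^{-1}\chi(\cdot/H)$. Since $|\varphi_0*\chi_H(v)|\le CH^{-1}(1+|v|/H)^{-2}$, (3.4) gives

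$$\int|\varphi_0*\chi_H|(\theta'\cdot x-t)\,d\nu\le CH^{-\epsilon}\mathcal N.$$

For a large constant $H$, the function $\varphi=\varphi_0-\varphi_0*\chi_H$ therefore satisfies $|\int\varphi(\theta'\cdot x-t)\,d\nu|\ge\mathcal N/2$.

Let $\mathcal R$ be the set of all pairs $(\theta',t)$ obtained in this way. Proposition 3.4 gives $\int_{\mathcal R}m_\nu^{2+\beta}\le CB^{\kappa\beta}\|\nu\|$. As $m_\nu\ge cB^\sigma$ on $\mathcal R$, it follows that

$$\int_{\mathcal R}m_\nu\le CB^{-\sigma-\beta(\sigma-\kappa)}\|\nu\|\le CB^{-\sigma-2c_1}w^{-s}|Z|.$$

Let $n_B(z)$ be the number of standard caps of radius $1/B$ that meet $\Theta_w(z)$. The atom of $\nu$ at $z/w$ contributes at least $cw^{-s}n_B(z)B^{1-d}$ to the left side. So the average of $n_B$ over $Z$ is at most $CB^{d-1-\sigma-2c_1}$. By Markov's inequality, the proportion of $z$ with $n_B(z)>B^{d-1-\sigma-c_1}$ for some $B$ is at most $C\sum_{B\ge L^{c_1}}B^{-c_1}$, summed over dyadic $B$. This is less than $\frac12$ for large $L$, which proves the claim.

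Assign these families to the good points, remove those points from $Z$, and repeat with the remaining set. After $O(\log L)$ rounds, every point has a family.

To check (ii), suppose that some $z$ in the slab, removed in a given round, has $\theta$ free. Then some $\theta'$ within $1/L$ of $\theta$ is not rich for $z$ in that round. Every point $y$ of that round in the slab satisfies $|\theta'\cdot(y-z)|\le4d+\sqrt d\le w_0$. So the slab contains at most $L^\sigma$ points of that round. $\square$

The gain $c_1$ allows us to lower the exponent from $d-1$ to $\sigma_*$ in finitely many stages. The bound from each stage controls the caps removed at the next one.

**Proposition 3.6.** *There is $\epsilon>0$ such that the following holds for all large $n$. Let $(z_\lambda)_{\lambda\in S}$ be a finite family of points within $n^\epsilon$ of some $\varrho E$, with at most $m$ points in any unit cube. Then for each $\lambda$ there is a smooth nonnegative partition of unity on $S^{d-1}$,*

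$$1=\Pi_\lambda+\sum_{I\in\mathcal I(\lambda)}\chi_{\lambda,I},$$

*indexed by caps $I$ with centers $\theta_I$ and radii $1/B_I$, where $n^\epsilon\le B_I\le n^{1/2}$. Each $\chi_{\lambda,I}$ is supported in the doubled cap $2I$. The derivatives of order $N$ of $\chi_{\lambda,I}$ and $\Pi_\lambda$ are $O(B_I^N)$ and $O(n^{N/2})$, respectively. Moreover, for all $y$ and $\theta$,*

$$\sum_{\lambda\in S}\ \sum_{I\in\mathcal I(\lambda)}B_I^{1-d}\,\Omega_{B_I,\theta_I}(z_\lambda-y)\le Cm\,n^{-\epsilon}, \tag{3.5}$$

$$\sum_{\lambda\in S(\theta)}\Omega_{n,\theta}(z_\lambda-y)\le Cm\,n^{\tau-\epsilon}. \tag{3.6}$$

*Here $S(\theta)$ is the set of $\lambda$ for which $\Pi_\lambda$ is nonzero somewhere within $n^{-1/2}$ of $\theta$.*

*Proof.* Choose $d-1=\sigma_0>\sigma_1>\dots>\sigma_J=\sigma_*$ with gaps at most $c_1/2$. Set

$$\epsilon_J=\min\Big\{\frac14,\frac{\tau-\sigma_*}{d+2}\Big\},\qquad\epsilon_{i-1}=\frac{c_1^2\,\epsilon_i}{2d+4},\qquad\epsilon=\epsilon_0,$$

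and let $L_i\in[n^{\epsilon_i},2n^{\epsilon_i})$ be dyadic.

*The caps.* Fix a stage $i\ge1$ and write $L=L_i$. For each $l\ge1$ with $L^l\le n$, and each dyadic cube of side $L^{l+1}$, consider the subcubes of side $L^l$ that contain some $z_\lambda$. After rescaling they form an $E$-set, to which we apply Lemma 3.5 with $\sigma=\sigma_i$. Let $\mathcal C_i(\lambda)$ be the union, over $l$, of the families assigned to the cubes containing $z_\lambda$.

There are boundedly many $l$, so $\mathcal C_i(\lambda)$ has at most $CB^{d-1-\sigma_i-c_1}$ caps of radius $1/B$. It depends only on the dyadic cube of side $L_i$ containing $z_\lambda$.

Call $\lambda$ *$i$-free at $\theta$* if $\mathcal C_i(\lambda)$ leaves $\theta$ free at scale $1/L_i$. Every $\lambda$ is declared $0$-free. We claim that, for $1\le r\le n$,

$$\#\{\lambda\ i\text{-free at }\theta:\ |\theta\cdot(z_\lambda-y)|\le1,\ |z_\lambda-y|\le r\}\le Cm\,L_i^{d+1}r^{\sigma_i}. \tag{3.7}$$

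For $i=0$ this is a volume bound. For $i\ge1$, let $L^a\le r<L^{a+1}$. The points counted lie in $O(1)$ cubes of side $L^{a+1}$. By Lemma 3.5(ii), for $1\le l\le a$ they occupy at most $CL^{\sigma_i}\log L$ subcubes of each cube of side $L^{l+1}$. A cube of side $L$ contains at most $mL^d$ of them. Since $a$ is bounded, (3.7) follows.

*The partition.* For each standard cap $I$, choose $0\le\chi_I\le1$, equal to $1$ on $I$ and supported in $2I$, with derivatives of order $N$ of size $O(B_I^N)$. List the caps of $\bigcup_i\mathcal C_i(\lambda)$ by decreasing radius, and put

$$\chi_{\lambda,I}=\chi_I\prod_{I'\text{ before }I}(1-\chi_{I'}),\qquad\Pi_\lambda=\prod_I(1-\chi_I).$$

Let $\mathcal I(\lambda)$ consist of the $I$ with $\chi_{\lambda,I}\not\equiv0$. Doubled standard caps of one radius have bounded overlap, and the radii are dyadic. Leibniz's rule therefore gives the derivative bounds.

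*The estimates.* Suppose that $I\in\mathcal I(\lambda)$ belongs to stage $i$. Then $B_I\ge L_i^{c_1}\ge2L_{i-1}$, so all caps of stage $i-1$ come before $I$. They do not cover $2I$, because $\chi_{\lambda,I}\not\equiv0$. Hence $\lambda$ is $(i-1)$-free at $\theta_I$.

Consider the terms of (3.5) from stage $i$ with $B_I=B$ and $1+|\theta_I\cdot(z_\lambda-y)|+|z_\lambda-y|/B\simeq2^e$. The points $z_\lambda$ lie in $O(2^{ed})$ cubes of side $L_i$, so at most $C2^{ed}B^{d-1-\sigma_i-c_1}$ caps occur. For each cap, the points lie in $O(2^{ed})$ plates of the form in (3.7), with $r=B$. Summing over $e$ and over dyadic $B$, we see that stage $i$ contributes at most

$$Cm\,L_{i-1}^{d+1}\sum_{B\ge L_i^{c_1}}B^{\sigma_{i-1}-\sigma_i-c_1}\le Cm\,L_{i-1}^{d+1}L_i^{-c_1^2/2}\le Cm\,n^{-\epsilon_{i-1}}.$$

This proves (3.5). Finally, every $\lambda\in S(\theta)$ is $J$-free at $\theta$. By (3.7), the sum in (3.6) is at most $CmL_J^{d+1}n^{\sigma_*}\le Cm\,n^{\tau-\epsilon}$. $\square$

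### 3.3 Estimate for the pointlike singularities

With $\epsilon$ as in Proposition 3.6, let $S_{1,j}=\{\lambda:\operatorname{dist}(x_\lambda,E)\le n^\epsilon\delta\}$.

**Proposition 3.7.** *For either frame $\Psi$, the error $\Delta_{1,j}$ is negligible, and*

$$\sum_{\lambda\in S_{1,j}}|\langle h,\phi_\lambda\rangle|\le Cn^{-\epsilon}\|h\|_*\qquad(h\in\mathcal H_j).$$

*Proof.* Let $\varrho=\operatorname{dist}(x_\lambda,E)>n^\epsilon\delta$. Split $\mathcal P$ with a smooth cutoff adapted to the ball of radius $\varrho/2$ about $x_\lambda$. For the inner part, use (2.1) and the fact that all moments of $\phi_\lambda*F_j$ vanish. For the outer part, use the rapid decay of $\phi_\lambda*F_j$ and the finite order of $\mathcal P$. This gives

$$|\langle\mathcal P_j,\phi_\lambda\rangle|\le C_N\,\delta^{-C}(1+\varrho)^C(\varrho/\delta)^{-N},$$

with $C$ independent of $N$. Hence $\Delta_{1,j}$ is negligible.

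Apply Proposition 3.6 to the points $z_\lambda=x_\lambda/\delta$, for which $m\le C$. Write $\phi_\lambda=\phi^\circ_\lambda+\sum_I\phi_{\lambda,I}$, where

$$\hat\phi^\circ_\lambda(\xi)=\Pi_\lambda(\xi/|\xi|)\,\hat\phi_\lambda(\xi),\qquad\hat\phi_{\lambda,I}(\xi)=\chi_{\lambda,I}(\xi/|\xi|)\,\hat\phi_\lambda(\xi).$$

In the variable $\delta\xi$, the window of $\phi_{\lambda,I}$ is a smooth bump adapted to a tube of length $O(1)$ and radius $O(1/B_I)$ along $\theta_I$. Likewise, $\Pi_\lambda\Gamma_\eta$ is adapted to a tube of radius $O(1/n)$ along $\theta_\eta$. Integration by parts gives

$$|\langle\phi_{\lambda'},\phi_{\lambda,I}\rangle|\le CB_I^{1-d}\,\Omega_{B_I,\theta_I}(z_\lambda-x_{\lambda'}/\delta),\qquad|\langle\psi_\eta,\phi^\circ_\lambda\rangle|\le Cn^{(1-d)/2}\,\Omega_{n,\theta_\eta}(z_\lambda-x_\eta/\delta).$$

The second inner product vanishes unless $\lambda\in S(\theta_\eta)\cup S(-\theta_\eta)$.

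Now expand $h$ in $\Phi$ when pairing it with $\phi_{\lambda,I}$, and in $\Psi$ when pairing it with $\phi_\lambda^\circ$. By (3.5) and (3.6),

$$\sum_{\lambda\in S_{1,j}}|\langle h,\phi_\lambda\rangle|\le Cn^{-\epsilon}\|h\|_{1,\Phi}+Cn^{\tau-(d-1)/2-\epsilon}\|h\|_{1,\Psi}.\qquad\square$$

### 3.4 Estimate for the singularities along hyperplanes

Here $\Psi$ is the ridgelet frame, so $n=1/\delta$. We apply Proposition 3.6 in the space of hyperplanes. The parameters $y=(b,u)$ of the hyperplanes through a point $x$ satisfy $x_1+y\cdot(-1,x')=0$. They therefore form a hyperplane with unit normal

$$\vartheta(x')=(-1,x')/|(-1,x')|.$$

Exceptional directions thus correspond to exceptional positions, and we cut the ridgelets in space.

**Proposition 3.8.** *Let $\mathcal T$ be given by (2.2), with $D(Y)<d-1-\tau$. Then there are $c>0$ and sets $S_{2,j}$ such that $\Delta_{2,j}$ is negligible and*

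$$\omega\sum_{\eta\in S_{2,j}}|\langle h,\psi_\eta\rangle|\le Cn^{-c}\|h\|_*\qquad(h\in\mathcal H_j).$$

*Proof.* Let $\epsilon$ be given by Proposition 3.6 for the set $Y$ and the exponent $\tau'=d-1-\tau$. Put $R=n^{\epsilon'}$, where $\epsilon'>0$ is much smaller than $\epsilon$.

Fix $C_0$ much larger than $1+\max_Y|y|$. Call $\eta$ *transversal* if $\theta_\eta$ is parallel to some $(1,u_\eta)$ with $|u_\eta|\le C_0$. For such $\eta$, put $y_\eta=((1,u_\eta)\cdot x_\eta,\ u_\eta)$. The substitution $\xi=(n\rho,\ n\rho u_\eta+\zeta')$ gives

$$\psi_\eta(x)=n^{1/2}\int a_\eta(\rho,x')\,e^{2\pi in\rho\,(x_1+y_\eta\cdot(-1,x'))}\,d\rho. \tag{3.8}$$

Here $a_\eta$ is supported where $|\rho|\simeq1$, and all its derivatives are $O((1+|x'-x'_\eta|)^{-N})$.

*The cluster.* Let $S_{2,j}$ consist of the transversal $\eta$ with $|x_\eta|\le R$ and $\operatorname{dist}(y_\eta,Y)\le CR^2\delta$. Consider one jump $\mathcal T^y=g\,\mathbf 1_{\{x_1+u\cdot x'>b\}}$, with $y=(b,u)\in Y$. Its Fourier transform decays rapidly away from the line $\mathbb R(1,u)$, and

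$$|\mathcal T^y*F_j(x)|\le C_N(1+|x|+n|x_1+u\cdot x'-b|)^{-N}.$$

By these facts and (2.3), the coefficients of $\mathcal T^y*F_j$ have a negligible sum outside the set of $\eta$ such that $|x_\eta|\le R$, the line $\mathbb R\theta_\eta$ is within angle $R\delta$ of $(1,u)$, and some point with $|x|\le R$ lies within $R\delta$ of both hyperplanes $y$ and $y_\eta$. These conditions imply $|y_\eta-y|\le CR^2\delta$. The bounds are uniform in $y$, so $\Delta_{2,j}$ is negligible.

*The splitting.* A unit cube contains at most $CR^d$ of the points $ny_\eta$, $\eta\in S_{2,j}$. Apply Proposition 3.6 to these points. Let $\chi_R(x')$ be a smooth cutoff equal to $1$ for $|x'|\le2R$ and supported in $|x'|\le4R$. Put

$$\psi_\eta^\circ=\chi_R\,(\Pi_\eta\circ\vartheta)\,\psi_\eta,\qquad\psi_{\eta,I}=\chi_R\,(\chi_{\eta,I}\circ\vartheta)\,\psi_\eta.$$

The remainders $(1-\chi_R)\psi_\eta$ are negligible in $L^2$. Since $|S_{2,j}|\le n^C$ and $\|h\|_2\le\|h\|_*$, we may ignore them.

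If $\psi_{\eta,I}\ne0$, then $\theta_I=\vartheta(x_I)$ for some $|x_I|\le5R$, and $|x'-x_I|\le CR^2/B_I$ on the support of $\psi_{\eta,I}$. Since $B_I\le n^{1/2}$, the Fourier transform of $\psi_{\eta,I}$ is negligible at distance $cn$ from $\mathbb R\theta_\eta$. So $\langle\psi_{\eta'},\psi_{\eta,I}\rangle$ is uniformly negligible when $\eta'$ is not transversal.

For transversal $\eta'$, put $z=n(y_{\eta'}-y_\eta)$. By (3.8) and Plancherel's theorem in $x_1$,

$$\langle\psi_{\eta'},\psi_{\eta,I}\rangle=\iint a_{\eta'}\overline{a_\eta}\;\chi_R\,(\chi_{\eta,I}\circ\vartheta)\;e^{2\pi i\rho\,z\cdot(-1,x')}\,d\rho\,dx'.$$

Substitute $x'=x_I+w/(\rho B_I)$. The phase becomes $\rho\,z\cdot(-1,x_I)+w\cdot z'/B_I$, which is linear in $(\rho,w)$. The amplitude is supported in $|w|\le CR^2$, and its derivatives up to order $2d+1$ are $O(R^C)$. Integrating by parts, and using $|z_1|\le|z\cdot(-1,x_I)|+5R|z'|$, we get

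$$|\langle\psi_{\eta'},\psi_{\eta,I}\rangle|\le CR^C\,B_I^{1-d}\,\Omega_{B_I,\theta_I}(z).$$

By (3.5), the sum of these terms over $\eta$ and $I$ is at most $CR^Cn^{-\epsilon}$.

Next fix $x$. The points $ny_\eta$ lie in a ball of radius $Cn$. Let $y$ be a point of that ball closest to the hyperplane $\{z:\ nx_1+z\cdot(-1,x')=0\}$. By (3.8), $|\psi_\eta(x)|\le Cn^{1/2}\Omega_{n,\vartheta(x')}(ny_\eta-y)$. Hence (3.6) gives

$$\sum_{\eta\in S_{2,j}}|\psi^\circ_\eta(x)|\le CR^d\,n^{1/2+\tau'-\epsilon}.$$

Since $\|\phi_\lambda\|_{L^1}\le Cn^{-d/2}$, it follows that $\sum_\eta|\langle\phi_\lambda,\psi_\eta^\circ\rangle|\le CR^dn^{-\epsilon}\omega^{-1}$.

Expand $h$ in $\Psi$ when pairing it with $\psi_{\eta,I}$, and in $\Phi$ when pairing it with $\psi^\circ_\eta$. This gives the bound $CR^Cn^{-\epsilon}\|h\|_*$. The exponent of $R$ depends only on $d$, so a small $\epsilon'$ completes the proof. $\square$

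### 3.5 Estimate for the curved and polyhedral singularities

We first complete the proof of the main theorem.

*Proof of Theorem 2.1.* In case (b), take the union of the clusters given by Proposition 3.8 for the terms of $\mathcal T$.

In case (a), take $S_{2,j}$ from the definition of angular dimension, with $\epsilon<d-1-\tau-t$. Sum (2.3) over each direction, in each cube of side $2^{-j}$. This gives $\sum_{\eta\in S_{2,j}}|\langle\phi_\lambda,\psi_\eta\rangle|\le Cn^{t+\epsilon-(d-1)/2}$, and therefore

$$\omega\sum_{\eta\in S_{2,j}}|\langle h,\psi_\eta\rangle|\le Cn^{\tau+t+\epsilon-(d-1)}\|h\|_{1,\Phi}.$$

In both cases, Proposition 3.7 now yields (3.1) for large $j$. The approximation errors are negligible and $\omega$ is a power of $2^j$, so Proposition 3.1 gives (2.5). Consequently, $\sum_jF_j*(U_j-\mathcal P_j)$ converges in every Sobolev space. The omitted low-frequency parts of $\mathcal P$ and $\mathcal T$ are smooth, which proves the last assertion. $\square$

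It remains to show that the usual models are covered. From here on, $\Psi$ is the shearlet frame. A *cell of order $q$* is a function $(g\,\mathbf 1_{\{y_1,\dots,y_q>0\}})\circ G^{-1}$, where $g\in C_0^\infty$ and $G$ is a smooth diffeomorphism defined near $\operatorname{supp}g$. The next lemma uses a localization at scale $2^{-j}$, as in [11].

**Lemma 3.9.** *A cell of order $q\le1$, and each of its derivatives, has angular dimension $0$. For a cell of any order and any $\epsilon>0$, there are sets $S_{2,j}$ with at most $Cn^\epsilon$ directions in each ball of radius $1/n$, and with $\Delta_{2,j}\le Cj^dn^{(d-5)/2}$.*

*Proof.* Split the cell into pieces $\mathcal T^p$, using a smooth partition of unity $\chi(ny-p)$, $p\in\mathbb Z^d$, with $\operatorname{supp}\chi\subset(-1,1)^d$. For a nonzero piece, put

$$x_p=G(p/n),\qquad e_i=\partial_iG(p/n),\qquad J_p=\{i\le q:\ p_i=0\}.$$

By Taylor's formula, $G((p+u)/n)=x_p+n^{-1}\sum_iu_ie_i+\delta\,Q_p(u)$, with $Q_p$ bounded in $C^\infty$. Hence

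$$\widehat{\mathcal T^p}(\xi)=n^{-d}e^{-2\pi i\xi x_p}\int_{\{u_i>0,\ i\in J_p\}}e^{-2\pi iw\cdot u}\,b_p(u,\delta\xi)\,du,\qquad w_i=\xi e_i/n.$$

Here $b_p$ has compact support in $u$, and is bounded in $C^\infty$ for $|\delta\xi|\le C$. Integration by parts bounds the derivative $\partial_w^\alpha$ of the integral by

$$C\prod_{i\in J_p}(1+|w_i|)^{-1-\alpha_i}\prod_{i\notin J_p}(1+|w_i|)^{-N}.$$

The same bound holds after differentiation in $\delta\xi$.

Put $\xi=\zeta A_\eta$. On the support of $\hat\psi_\eta$, both $1+|w_i|$ and $1+|\nabla_\zeta w_i|$ are comparable to $1+n|\theta_\eta\cdot e_i|$. Integrating by parts in $\zeta$, we obtain

$$|\langle\mathcal T^p*F_j,\psi_\eta\rangle|\le\frac{C_N\,n^{(1-d)/2}}{(1+|A_\eta(x_\eta-x_p)|)^N}\prod_{i\in J_p}\frac1{1+n|\theta_\eta\cdot e_i|}\prod_{i\notin J_p}\frac1{(1+n|\theta_\eta\cdot e_i|)^N}. \tag{3.9}$$

For a derivative of the cell, (3.9) holds with an extra fixed power of $n$.

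Let $\epsilon'=\epsilon/(2d)$. Let $S_{2,j}$ consist of the $\eta$ such that, for some piece with $|J_p|=1$, we have $|x_\eta-x_p|\le n^{\epsilon'-1}$ and $|\theta_\eta\cdot e_i|\le n^{\epsilon'-1}$ for all $i\notin J_p$. A ball of radius $1/n$ involves $O(n^{d\epsilon'})$ pieces, each with $O(n^{d\epsilon'})$ directions. By (3.9), the pieces with $|J_p|\le1$ contribute negligibly to $\Delta_{2,j}$. This proves the first assertion.

There are $O(n^{d-2})$ pieces with $|J_p|\ge2$. The unit tubes about the segments $[n,2n]\theta_\eta$ have volume $\simeq n$ and bounded overlap. Summing over directions, we therefore have

$$\sum_\theta\prod_{i=1}^d\frac1{1+n|\theta\cdot e_i|}\le\frac Cn\int_{|\xi|\le3n}\prod_{i=1}^d\frac{1}{1+|\xi e_i|}\,d\xi\le\frac{Cj^d}n.$$

By (3.9), these pieces contribute at most $Cn^{d-2}n^{(1-d)/2}j^d/n=Cj^dn^{(d-5)/2}$. $\square$

*Proof of Corollary 2.3.* Here $\tau=(d-1)/2$ and $D(E)<\tau$. In (a), $\mathcal T$ is a finite sum of cells of order at most $1$ and of their first derivatives. So Theorem 2.1(a) applies with $t=0$.

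In (b), a triangulation and a partition of unity express $\mathcal T$ as a finite sum of cells. The proof of Theorem 2.1(a), with the clusters of Lemma 3.9, bounds the error by $Cj^dn^{(d-5)/2}$. Near a generic boundary point of its support, $\mathcal T$ is a nonzero multiple of the characteristic function of a half-space, so $\|\mathcal T_j\|_{L^1}\ge c\delta$ for large $j$. Since $\|\psi_\eta\|_{L^1}\le Cn^{-(d+1)/2}$, this gives $\|\mathcal T_j\|_{1,\Psi}\ge cn^{(d-3)/2}$. $\square$

## 4 Proof of sharpness

Compare a minimizer of (2.4) with the splitting that puts everything in the wrong layer. We see that $\mathcal P$ is lost if $\omega\|\mathcal P_j\|_{1,\Psi}=o(\|\mathcal P_j\|_{1,\Phi})$, and that $\mathcal T$ is lost if $\|\mathcal T_j\|_{1,\Phi}=o(\omega\|\mathcal T_j\|_{1,\Psi})$. We will use the equivalence $\|h\|_{1,\Phi}\simeq\delta^{-d/2}\|h\|_{L^1}$ on $\mathcal H_j$.

Fix a dyadic rational $y_0>0$ with $W(y_0,0)>0$, and put $\rho_j=y_0/\delta$. We use two kinds of probability measures $\mu=\mu_1\times\mu'$ on $\mathbb R\times\mathbb R^{d-1}$.

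*Flat measures.* Here $\mu_1$ is the point mass at $0$, and $\mu'$ is a smooth density on $\mathbb R^k\times\{0\}$, supported in the unit disc and positive at $0$.

*Cantor measures.* Let $Q$ be a large power of $4$, and let $1<A<Q$ be odd. Let $\mu_1$ be the natural measure on the numbers whose digits in base $Q$ lie in $\{0,\dots,A-1\}$, and let $\mu=\mu_1^{\otimes d}$. The support of $\mu$ has Assouad dimension $s_0=d\log A/\log Q$. It is a dust, since every segment has a coordinate projection of comparable length and the one-dimensional Cantor set is porous.

We have $\hat\mu_1(t)=\prod_{i\ge1}m(t/Q^i)$, where $m(t)=A^{-1}\sum_{a<A}e^{-2\pi iat}$. The bound $|m(t)|\le\min\{1,(2A\operatorname{dist}(t,\mathbb Z))^{-1}\}$ gives

$$\sum_{a=0}^{Q-1}\ \sup_{[a/Q,(a+1)/Q]}|m|\le C\frac QA\log Q.$$

If $t\in[z,z+1]$ and $z=\sum_iz_iQ^{i-1}$, then $t/Q^i\in[z_i/Q,(z_i+1)/Q]$ modulo $1$. So the sum over $z$ factors over the digits, as in the usual $\ell^1$ estimate for missing-digit sets (cf. [15]). Given $\epsilon>0$ and $Q$ large enough, we obtain

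$$\Sigma(R):=\sum_{z\in\mathbb Z^d,\ |z|\le R}\ \sup_{z+[0,1]^d}|\hat\mu|\le CR^{d-s_0+\epsilon}. \tag{4.1}$$

As $Q\to\infty$, the dimension $s_0$ can be made to approach any value in $(0,d)$.

Since $A$ and $Q$ are coprime, $\hat\mu_1$ has no integer zeros. Also, $\hat\mu_1(Qt)=\hat\mu_1(t)$ for integers $t$. Thus both kinds of measures satisfy

$$|\hat\mu_1(\rho_j)|\ge c\qquad\text{for large }j. \tag{4.2}$$

*Proof of Theorem 2.2(a).* Let $\mathcal P=\mu$. By (4.2), $\|\mathcal P_j\|_{L^1}\ge c$, so $\|\mathcal P_j\|_{1,\Phi}\ge c\delta^{-d/2}$.

A Cantor measure is an average of translates of a copy $\mu_\varrho$, scaled by a factor $\varrho\simeq n\delta$. By (2.3), in each direction all but $Cn^{1+\epsilon}$ coefficients of $\mu_\varrho*F_j$ have a negligible sum. The $\ell^2$ norm of the coefficients in that direction is at most

$$\|\hat\mu(\varrho\,\cdot)\,\Gamma_\eta\|_2\le\varrho^{-d/2}\sum_z\sup_{z+[0,1]^d}|\hat\mu|,$$

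where the sum is over the unit cubes that meet $\varrho\operatorname{supp}\Gamma_\eta$. Each cube occurs for $O(1)$ directions. By the Cauchy–Schwarz inequality and (4.1),

$$\omega\|\mathcal P_j\|_{1,\Psi}\le C\omega\,n^{1/2+\epsilon}(n\delta)^{-d/2}\,\Sigma(Cn)\le C\delta^{-d/2}n^{\tau+1-s_0+2\epsilon}.$$

It suffices to arrange that $\tau+1+2\epsilon<s_0<\min\{s,d\}$.

For a flat measure, (2.3) shows that each direction contributes at most $C\delta^{-d/2}n^{(1-d)/2}$. The directions farther than $n^{\epsilon-1}$ from the normal space of the disc contribute negligibly, because $\hat\mu$ and its derivatives are negligible on their frequency supports. There remain $O(n^{d-1-k+k\epsilon})$ directions. Hence $\omega\|\mathcal P_j\|_{1,\Psi}\le C\delta^{-d/2}n^{\tau-k+k\epsilon}$, which suffices for $k>\tau$ and small $\epsilon$. $\square$

*Proof of Theorem 2.2(b).* Let $b\ge0$ be a smooth bump supported near $(y_0,0)$ and positive there. Put $r_j=2^{j(1-t/(d-1))}$ and

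$$\hat{\mathcal T}(\xi)=\sum_jb(4^{-j}\xi_1,\ r_j4^{-j}\xi').$$

The spectrum of $\mathcal T_j$ meets $O((n/r_j)^{d-1})=O(n^t)$ directions, so $\mathcal T$ has angular dimension at most $t$. We have $\|\mathcal T_j\|_{L^1}\le C$, so $\|\mathcal T_j\|_{1,\Phi}\le C\delta^{-d/2}$.

On the other hand, $\|\mathcal T_j\|_2^2\ge c\delta^{-d}r_j^{1-d}$, while every shearlet coefficient is at most $C\delta^{-d/2}n^{(1-d)/2}$. Therefore $\omega\|\mathcal T_j\|_{1,\Psi}\ge c\delta^{-d/2}n^{\tau+t-(d-1)}$, and $\mathcal T$ is lost. $\square$

*Proof of Theorem 2.2(c).* Write (2.2) as $\mathcal T=g\mathcal V$, with $\mu$ as above and $g=1$ on a large ball. Consider the functional

$$\mathcal L(h)=\int h(x_1,0)\,e^{-2\pi i\rho_jx_1}\,dx_1=\int\hat h(\rho_j,\xi')\,d\xi'.$$

The spectrum of a ridgelet lies in a tube of radius $O(1)$ and length $O(n)$ through the origin. If it meets the plane $\xi_1=\rho_j$, it does so at an angle bounded below. Hence $|\mathcal L(\psi_\eta)|\le Cn^{-1/2}$.

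On the line $x'=0$, the difference $\mathcal T_j-\mathcal V*F_j$ is negligible in $L^1(dx_1)$. Moreover,

$$\mathcal L(\mathcal V*F_j)=\frac{\hat\mu_1(\rho_j)}{2\pi i\rho_j}\int W(y_0,y_0u)\,d\mu'(u).$$

The integral is positive, since $0\in\operatorname{supp}\mu'$. By (4.2), $|\mathcal L(\mathcal T_j)|\ge c/n$, and so

$$\omega\|\mathcal T_j\|_{1,\Psi}\ge c\,n^{\tau-d/2}. \tag{4.3}$$

For the upper bound, take $W_0\in C_0^\infty(\mathbb R\setminus\{0\})$ equal to $1$ on $c\le|\rho|\le1$, with $c$ small. Put

$$\mathcal V^{(j)}(x)=\int\frac{W_0(\delta\rho)}{2\pi i\rho}\,\hat\mu(\rho,-\rho x')\,e^{2\pi i\rho x_1}\,d\rho.$$

The function $\mathcal V-\mathcal V^{(j)}$ is bounded, and its spectrum is at distance at least $cn$ from $\operatorname{supp}\hat F_j$. So, up to a negligible term, $\|\mathcal T_j\|_{1,\Phi}\le Cn^{d/2}\|g\mathcal V^{(j)}\|_{L^1}$.

For a Cantor measure, apply the Cauchy–Schwarz inequality and Plancherel's theorem in $x_1$. A given unit cube meets $\{(\rho,-\rho x'):|\rho|\simeq n\}$ only for a set of bounded $x'$ of measure $O(n^{1-d})$. Hence $\|g\mathcal V^{(j)}\|_{L^1}\le Cn^{-d}\Sigma(Cn)$, and $\|\mathcal T_j\|_{1,\Phi}\le Cn^{d/2-s_0+\epsilon}$. This is of smaller order than (4.3) when $d-\tau+\epsilon<s_0<\min\{s',d\}$.

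For a flat measure, $\mathcal V^{(j)}$ is bounded and decays rapidly, at scale $1/n$, away from a plane of codimension $k+1$. Hence $\|\mathcal T_j\|_{1,\Phi}\le Cn^{d/2-1-k}$. This is of smaller order than (4.3) when $k>d-1-\tau$. $\square$

**Remark 4.1.** *Our results do not decide the cases of equality, such as $D(E)=\tau$. These include sets containing segments for the unweighted program in $\mathbb R^3$. The thresholds are sharp for the classes considered, but a particular set beyond them may still be separated. Finally, we have proved the gain of one dimension for the second component only for ridgelets. Shearlets resolve the slope and the offset of a hyperplane at different scales, and such a rescaling preserves neither the Assouad dimension nor the flat dimension.*
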